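# Gaussian, stable and non-stable limits of penalized expectile regression for panel data

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectile regression with fixed effects is meaningful as soon as the errors have a mean, but its existing limit theory requires at least a variance. We determine the asymptotic law of the slope estimator with LASSO-penalized intercepts when the number of subjects $n$ and the number of measurements $m$ diverge at arbitrary relative rates. Subjects are independent, regressors are bounded, and the errors are short-memory linear processes with bounded densities. The innovations have either uniformly integrable squares ($\nu=2$) or power tails of index $\nu\in(1,2)$, and the penalty level is $O(m^{1/\nu})$. Under nondegeneracy conditions, the estimator fluctuates on the scale $(nm)^{1/\nu-1}$ around a deterministic centre. For $\nu=2$ the law is Gaussian. For $\nu<2$ the incidental parameter bias appears at order $m^{1-\nu}$ instead of $1/m$, and there are three regimes. The law is stable for $n\ll m^{\nu-1}$, infinitely divisible but not necessarily stable for $n\asymp m^{\nu-1}$, and stable again, with possibly different parameters, for $n\gg m^{\nu-1}$. We also give a one-step reweighted estimator, not depending on $\nu$, which is correctly centred whenever $n=o(m)$.

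**Keywords:** Expectile, fixed effects, LASSO, infinite variance, incidental parameters, infinitely divisible law.

## 1 Introduction

Panels of incomes, firm sizes, insurance losses or trade flows often combine persistent differences between units with occasional very large observations. Fixed effects account for the first feature, at the price of one parameter per unit. With $n$ units observed $m$ times, estimating these parameters typically biases the common slope by a term of order $1/m$ (Neyman and Scott, 1948; Hahn and Newey, 2004). This bias is negligible when $n=o(m)$, and jackknife methods are designed to cancel it otherwise (Dhaene and Jochmans, 2015).

For quantile regression, fixed effects and their LASSO penalization are introduced by Koenker (2004), and the penalty is studied further by Lamarche (2010) and Lamarche and Parker (2023). Centred normal limits for the unpenalized estimator are obtained by Kato et al. (2012) and Galvao et al. (2020). Its $1/m$ bias has recently been derived by Arellano et al. (2026) and Chiang and Wu (2026). The quantile score is bounded, so the tails of the errors play no role in these results.

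Expectiles (Newey and Powell, 1987) have an unbounded score. Barry et al. (2023) state a normal limit for expectile regression with fixed effects under moments of order greater than four. Danilevicz et al. (2024) propose the penalized version (PERFE). Their Theorem 1 assumes finite variances and a penalty level $O(\sqrt m)$. It describes the limit of the slope through the minimizer of a penalized Gaussian quadratic form $V_0$. That form has one argument per subject, so it still depends on $n$, and the theorem does not say how fast $n$ may grow.

Less is known without a variance. Holzmann and Klar (2016), building on Arcones (2000), prove that the expectile of one independent sample has a stable limit. The closest work with many nuisance parameters appears to be that of Egger et al. (2026) on gravity equations with heavy tails. They observe that the effects of the countries receiving the largest shocks are not estimated consistently. They show that, in their model, the effects nevertheless enter the limit only through a projection of the covariates.

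Here we extend the theorem of Danilevicz et al. (2024) to every tail index $\nu\in(1,2]$ and to every way in which $n,m\to\infty$, and we replace $V_0$ by an explicit law of fixed dimension. Let $N=nm$. For $\nu<2$, the largest error in the panel has size $N^{1/\nu}$, and it displaces the fitted intercept of its own subject by an amount of order

$$\kappa=N^{1/\nu}/m=(n/m^{\nu-1})^{1/\nu}.$$

The displacement changes the weights of that subject's other observations. Theorem 1 and Corollary 1 show that this produces three regimes.

| Shape of the panel | Law of the fluctuations | Incidental parameter bias, if its coefficient is nonzero |
|---|---|---|
| $n\ll m^{\nu-1}$ | stable; regressors centred at weighted subject means | negligible |
| $n\asymp m^{\nu-1}$ | infinitely divisible; not necessarily stable | same order as the fluctuations |
| $n\gg m^{\nu-1}$ | stable; regressors centred at ordinary subject means | dominant, of order $m^{1-\nu}$ |

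Theorem 2 shows that the quadratic approximation behind $V_0$ is valid when $n=o(m^{\nu-1})$. This condition is also necessary if $\nu<2$ and the bias coefficient stays away from zero. Theorem 3 shows that one reweighting step gives a correctly centred limit throughout $n=o(m)$.

We make two assumptions that Danilevicz et al. (2024) do not: the errors have bounded densities, and their dependence within a subject is that of a possibly nonstationary linear process with geometrically decaying coefficients. The Gaussian case is included to cover their moment setting, and the main novelty lies in $\nu<2$.

Several of our tools are borrowed. These are the principle of a single large jump (Nagaev, 1979; Davis and Resnick, 1985), the coupling of Wu (2005), the link between penalized intercepts and clipped scores (She and Owen, 2011), and the median of block estimates (Nemirovsky and Yudin, 1983). As in Hahn and Newey (2004) and Chiang and Wu (2026), we treat the mean of the profiled score separately from its fluctuations.

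Section 2 describes the model and the estimators. Section 3 contains the asymptotic results and their proofs. Section 4 works out two examples, and Section 5 concludes.

## 2 Model and estimation methods

### 2.1 The model

Fix $\tau\in(0,1)$ and put

$$\psi(u)=|\tau-\mathbb 1_{u\le0}|,\qquad \xi(u)=\psi(u)u,\qquad \rho(u)=\psi(u)u^2 .$$

The function $\xi$ is positively homogeneous, and its difference quotients lie in $[\tau_*,1]$, where $\tau_*=\min(\tau,1-\tau)$. We observe

$$Y_{ij}=x_{ij}^T\beta+\alpha_i+\varepsilon_{ij},\qquad E\,\xi(\varepsilon_{ij})=0,\qquad i\le n,\quad j\le m. \tag{1}$$

The regressors $x_{ij}\in\mathbb R^d$ and the effects $\alpha_i$ are nonrandom, and the $\alpha_i$ are unrestricted. Thus $x_{ij}^T\beta+\alpha_i$ is the $\tau$-expectile of $Y_{ij}$. We suppress the dependence on $\tau$ and define

$$w_{ij}=E\psi(\varepsilon_{ij}),\quad w_i=\frac1m\sum_jw_{ij},\quad c_i=\frac{\sum_jw_{ij}x_{ij}}{mw_i},\quad \bar x_i=\frac1m\sum_jx_{ij},\quad \tilde x_{ij}=x_{ij}-c_i,$$

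$$H_i=\frac1m\sum_jw_{ij}\tilde x_{ij}\tilde x_{ij}^T,\quad H=\frac1n\sum_iH_i,\quad U_i=\sum_j\xi(\varepsilon_{ij}),\quad T_i=\sum_j\tilde x_{ij}\xi(\varepsilon_{ij}).$$

### 2.2 Estimation methods: penalized, linearized and reweighted expectiles

Written in deviations $(a,b)$ from the true parameters, the PERFE criterion is

$$\sum_{i,j}\rho(\varepsilon_{ij}-x_{ij}^Tb-a_i)+\lambda\sum_i|\alpha_i+a_i|. \tag{2}$$

If $\hat b$ is the slope component of its minimizer, the PERFE estimator is $\hat\beta=\beta+\hat b$.

The quadratic approximation to (2) is

$$\sum_{i,j}\big\{w_{ij}(a_i+x_{ij}^Tb)^2-2\xi(\varepsilon_{ij})(a_i+x_{ij}^Tb)\big\}+\lambda\sum_i|\alpha_i+a_i|. \tag{3}$$

We denote the slope component of its minimizer by $b^\circ$. The form $V_0$ of Danilevicz et al. (2024) comes from (3) by rescaling, replacing the scores by Gaussian variables, and replacing the penalty by its directional derivative.

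We also consider a reweighted estimator. Take the three blocks of time indices

$$\mathcal I_1=(0,m/5],\qquad \mathcal I_2=(2m/5,3m/5],\qquad \mathcal I_3=(4m/5,m].$$

For each subject, compute the sample $\tau$-expectile of $Y_{ij}-x_{ij}^T\hat\beta$ on each block, and let $\check\alpha_i$ be the median of the three values. Put $\check\psi_{ij}=\psi(Y_{ij}-x_{ij}^T\hat\beta-\check\alpha_i)$ and $\check c_i=\sum_j\check\psi_{ij}x_{ij}/\sum_j\check\psi_{ij}$. The new estimator is the weighted within estimator on all the data,

$$\check\beta=\check H^{-1}\frac1N\sum_{i,j}\check\psi_{ij}(x_{ij}-\check c_i)Y_{ij},\qquad \check H=\frac1N\sum_{i,j}\check\psi_{ij}(x_{ij}-\check c_i)(x_{ij}-\check c_i)^T. \tag{4}$$

## 3 Asymptotic results

### 3.1 Assumptions and main theorem

Limits are taken along any sequence with $n,m\to\infty$. The numbers $d$, $\tau$, $\nu\in(1,2]$, $\vartheta\in(0,1)$ and $K$ are fixed. Everything else may depend on $(n,m)$. The letters $c$ and $C$ denote positive constants that do not depend on $n,m,i,j,k$.

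**(C1)** $|x_{ij}|\le K$, and the smallest eigenvalue of $H$ is at least $1/K$.

**(C2)** $\varepsilon_{ij}=\mu_{ij}+\sum_{k\in\mathbb Z}\theta_{ijk}e_{ik}$, with nonrandom coefficients, $|\theta_{ijk}|\le K\vartheta^{|j-k|}$, and independent centred innovations $e_{ik}$. Each $\varepsilon_{ij}$ has a density bounded by $K$.

**(C3)** If $\nu=2$, the $e_{ik}^2$ are uniformly integrable. If $\nu<2$, then $t^\nu P(\pm e_{ik}>t)\to p_{ik}^\pm\in[0,K]$ as $t\to\infty$. Uniformity in $n,m,i,k$ is required in both cases.

**(C4)** $\lambda$ is nonrandom and $0\le\lambda\le Km^{1/\nu}$.

The response of $(U_i,T_i)$ to one large innovation is described by

$$u_{ik}(t)=\sum_{j=1}^m\xi(\theta_{ijk}t),\qquad v_{ik}(t)=\sum_{j=1}^m\tilde x_{ij}\,\xi(\theta_{ijk}t).$$

**(C5)** Whenever $\lambda>0$, the following holds for all $i$. If $\nu=2$, then $\operatorname{Var}U_i\ge m/K$. If $\nu<2$, then $\sum_{k=1}^m\{p_{ik}^+|u_{ik}(1)|^\nu+p_{ik}^-|u_{ik}(-1)|^\nu\}\ge m/K$.

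Assumptions (C1) and (C5) play the role of the boundedness and rank conditions (A2)–(A3) of Danilevicz et al. (2024), and their penalty condition (A4) implies (C4). Assumption (C2) allows heteroscedastic ARMA errors whose laws differ between subjects. Assumption (C3) covers Student, Pareto and stable innovations. The restriction in (1) forces the $\mu_{ij}$ to be bounded, so $E|\varepsilon_{ij}|\le C$.

*The effect of the penalty.* Let $\chi(y)=\max\{-\lambda/2,\min(y,\lambda/2)\}$ and $W_i^\circ(b)=U_i+mw_i(\alpha_i-c_i^Tb)$. Let $b_\lambda$ be the solution, shown below to be unique, of

$$Hb=\frac1N\sum_ic_i\,E\chi(W_i^\circ(b)),$$

and put

$$H_\lambda=H+\frac1n\sum_iw_i\,P\big(|W_i^\circ(b_\lambda)|<\lambda/2\big)\,c_ic_i^T,\qquad \Omega_\lambda=\frac1N\sum_i\operatorname{Var}\big\{T_i+c_i\chi(W_i^\circ(b_\lambda))\big\}.$$

Without a penalty, $b_0=0$ and $H_0=H$.

*The effect of a large error.* Define

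$$g_i(a)=-\frac1m\sum_jE\xi(\varepsilon_{ij}-a),\qquad G_i(a)=-\frac1m\sum_j\tilde x_{ij}E\xi(\varepsilon_{ij}-a),\qquad \Gamma_i=G_i\circ g_i^{-1}.$$

These functions vanish at zero. By (C2), $g_i'$ and $G_i'$ are bounded and Lipschitz, with $g_i'\ge\tau_*$, $g_i'(0)=w_i$ and $G_i'(0)=0$. Moreover $|E\xi(\varepsilon_{ij}-a)-\xi(-a)|\le C$. Consequently,

$$|\Gamma_i'(z)|\le C\min(1,|z|),\qquad |\Gamma_i(z)-z(\bar x_i-c_i)|\le C. \tag{5}$$

For $\nu<2$, let $\Lambda_{ik}(dt)=\nu(p_{ik}^+\mathbb 1_{t>0}+p_{ik}^-\mathbb 1_{t<0})|t|^{-1-\nu}dt$. The bias coefficient is

$$B=-\frac1N\sum_{i=1}^n\sum_{k=1}^m\int\Gamma_i(u_{ik}(t))\,\Lambda_{ik}(dt),$$

which is bounded by (5). Define the jump functions

$$J^\kappa_{ik}(t)=v_{ik}(t)-\frac{\Gamma_i(\kappa u_{ik}(t))}{\kappa},$$

$$J^0_{ik}(t)=\sum_j(x_{ij}-c_i)\xi(\theta_{ijk}t),\qquad J^\infty_{ik}(t)=\sum_j(x_{ij}-\bar x_i)\xi(\theta_{ijk}t).$$

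For $\kappa\in[0,\infty]$, let $\mathcal L_\kappa$ be the centred infinitely divisible law on $\mathbb R^d$ with characteristic function $\exp\Psi_\kappa(h)$, where

$$\Psi_\kappa(h)=\frac1N\sum_{i=1}^n\sum_{k=1}^m\int\big\{e^{\mathrm ih^TJ^\kappa_{ik}(t)}-1-\mathrm ih^TJ^\kappa_{ik}(t)\big\}\Lambda_{ik}(dt). \tag{6}$$

Since $|J^\kappa_{ik}(t)|\le C|t|$, we have $|\Psi_\kappa(h)|\le C|h|^\nu$, so these laws form a tight family. The laws $\mathcal L_0$ and $\mathcal L_\infty$ are strictly $\nu$-stable, because $J^0_{ik}$ and $J^\infty_{ik}$ are positively homogeneous.

We write $X\approx\mathcal L$ when the bounded Lipschitz distance between the law of $X$ and $\mathcal L$ tends to zero. This avoids assuming that averages over the design converge. For a tight family $\mathcal L$, it is enough that the difference of the characteristic functions tends to zero pointwise.

**Theorem 1.** *Assume (C1)–(C5), let $n,m\to\infty$ at arbitrary relative rates, and put $\kappa=N^{1/\nu}/m$. There is a nonrandom vector $b^*$ such that*

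$$N^{1-1/\nu}H_\lambda(\hat\beta-\beta-b^*)\approx\begin{cases}\mathcal L_\kappa,&1<\nu<2,\\ \mathcal N(0,\Omega_\lambda),&\nu=2,\end{cases}$$

*and*

$$b^*=\begin{cases}b_\lambda+m^{1-\nu}\{H_\lambda^{-1}B+o(1)\},&1<\nu<2,\\ b_\lambda+O(1/m),&\nu=2.\end{cases}$$

The vector $b^*$ is the zero of the expected profiled score, which we introduce next.

### 3.2 Preliminary results

Put $s=m^{1/\nu-1}$, $r=s^\nu=m^{1-\nu}$ and $A=N^{1/\nu}$. Then $m^{-1/2}\le s\to0$ and $ms=m^{1/\nu}=o(A)$. All order statements about a single subject are uniform in $i$, and in $k\in\{1,\dots,m\}$ when $k$ appears. Let $z_{ij}=(1,\tilde x_{ij}^T)^T$.

*The profiled score.* Let $a_i(b)$ minimize (2) for given $b$, and put

$$S_i(b)=\sum_jx_{ij}\,\xi(\varepsilon_{ij}-x_{ij}^Tb-a_i(b)),\qquad W_i(b)=\sum_j\xi(\varepsilon_{ij}+\alpha_i-x_{ij}^Tb).$$

The first-order condition for the intercept is

$$\sum_j\xi(\varepsilon_{ij}-x_{ij}^Tb-a_i(b))=\chi(W_i(b))\in\tfrac\lambda2\,\partial|\cdot|\,(\alpha_i+a_i(b)). \tag{7}$$

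It implies

$$m|a_i(b)|\le C(|U_i|+\lambda+m|b|),\qquad |S_i(b)|\le C(|T_i|+|U_i|+\lambda+m|b|). \tag{8}$$

The corresponding score for (3) is $S_i^\circ(b)=T_i-mH_ib+c_i\chi(W_i^\circ(b))$. Put $\bar S=N^{-1}\sum_iS_i$ and $\bar S^\circ=N^{-1}\sum_iS_i^\circ$.

When $b$ moves to $b+\Delta$, let $\delta a$ and $\delta\chi$ be the changes in $a_i$ and $\chi(W_i)$. Let $\omega_j\in[\tau_*,1]$ be the difference quotient of $\xi$ between the two $j$th residuals, taken to be $\psi(\varepsilon_{ij})$ if they coincide. With $c^\omega=\sum_j\omega_jx_{ij}/\sum_j\omega_j$, (7) gives

$$S_i(b+\Delta)-S_i(b)=-\sum_j\omega_j(x_{ij}-c^\omega)(x_{ij}-c^\omega)^T\Delta+c^\omega\,\delta\chi. \tag{9}$$

It also gives

$$-\Delta^T\{S_i(b+\Delta)-S_i(b)\}=\sum_j\omega_j(x_{ij}^T\Delta+\delta a)^2+\delta a\,\delta\chi\ \ge\ \tau_*m\,\Delta^TH_i\Delta,$$

because $\delta a\,\delta\chi\ge0$ by monotonicity of the subdifferential.

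Hence $-\bar S$ is Lipschitz and strongly monotone, with nonrandom constants. The same is evident for $-\bar S^\circ$, and both properties pass to expectations. Each map $F\in\{\bar S,\bar S^\circ,E\bar S,E\bar S^\circ\}$ therefore has a unique zero $b_F$, and

$$c|F(b)|\le|b-b_F|\le C|F(b)|. \tag{10}$$

The four zeros are $\hat b$, $b^\circ$, $b^*$ and $b_\lambda$. This defines $b^*$.

*Dependence on the innovations.* Call a function $\Phi$ of $e_i=(e_{ik})_{k\in\mathbb Z}$ *admissible* if

$$|\Phi(e)-\Phi(e')|\le\sum_k\ell_k|e_k-e'_k|,\qquad \ell_k=C\vartheta^{\operatorname{dist}(k,\{1,\dots,m\})}.$$

Clearly $U_i$, its partial sums, $T_i$ and $S_i^\circ(b)$ are admissible. So is $S_i(b)$, uniformly in $b$. Indeed, if the errors change by $\delta\varepsilon_j$, then (7) gives $\delta a\sum_j\omega_j(\delta\varepsilon_j-\delta a)\ge0$, whence $\tau_*m|\delta a|\le\sum_j|\delta\varepsilon_j|$.

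Since $|\xi(y+y')-\xi(y)-\xi(y')|\le\min(|y|,|y'|)\le|yy'|^{1/2}$, we have, for all real $y_j$ and $t$,

$$\sum_jz_{ij}\xi(y_j+\theta_{ijk}t)=\sum_jz_{ij}\xi(y_j)+\binom{u_{ik}(t)}{v_{ik}(t)}+O\Big(\sum_j|\theta_{ijk}\,t\,y_j|^{1/2}\Big). \tag{11}$$

We use two inequalities for martingale differences $d_k$. For $1\le p\le2$, $E|\sum d_k|^p\le C\sum E|d_k|^p$ (von Bahr and Esseen, 1965). For $q\ge2$, $\|\sum d_k\|_q^2\le C_q\sum\|d_k\|_q^2$ (Burkholder, 1973). Let $\varphi_p(y)=\min(|y|^p,|y|^2)$, and note that $\varphi_p(y+y')\le4\varphi_p(y)+4\varphi_p(y')$ for $p\le2$.

**Lemma 1.** *(i) If $\Phi$ is admissible, $1\le p<\nu$ and $M\ge1$, then*

$$E\varphi_p\{(\Phi-E\Phi)/M\}\le C_p\,mM^{-\nu},\qquad\|\Phi-E\Phi\|_p\le C_p\,m^{1/\nu}.$$

*If $\nu=2$, the variables $|\Phi-E\Phi|^2/m$ are uniformly integrable.*

*(ii) For bounded nonrandom $y_j$, every real $v$ and every $q\ge2$,*

$$\Big\|\sum_jy_j\{\mathbb 1_{\varepsilon_{ij}\le v}-P(\varepsilon_{ij}\le v)\}\Big\|_q\le C_q\sqrt m.$$

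*Moreover, $D_i=\sup_{v\ge s}(mv)^{-1}\#\{j:|\varepsilon_{ij}|\le v\}$ satisfies $\|D_i\|_q\le C_q$.*

*Proof.* (i) Revealing the innovations in order gives $\Phi-E\Phi=\sum_kd_k$, with $|d_k|\le\ell_k(|e_{ik}|+E|e_{ik}|)$. Let $d'_k$ be $d_k\mathbb 1_{|e_{ik}|\le M}$ minus its conditional mean given the past, and let $d''_k=d_k-d'_k$. By (C3),

$$E\Big|\sum d'_k\Big|^2\le CmM^{2-\nu},\qquad E\Big|\sum d''_k\Big|^p\le C_p\,mM^{p-\nu}.$$

This proves the first bound, and $M=m^{1/\nu}$ gives the second. If $\nu=2$, then $m^{-1/2}\sum d'_k$ is bounded in $L^4$ for fixed $M$, while $m^{-1/2}\sum d''_k$ is uniformly small in $L^2$ for large $M$. Uniform integrability follows.

(ii) Replacing $e_{ik}$ by an independent copy changes $\varepsilon_{ij}$ by at most $C\vartheta^{|j-k|}$ in $L^1$. By Markov's inequality and the density bound, the $j$th indicator changes with probability at most $C\vartheta^{|j-k|/2}$. The $k$th martingale difference of the sum thus has $L^q$ norm at most $C\sum_j\vartheta^{|j-k|/(2q)}$, and Burkholder's inequality gives the first claim.

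Let $n_l$ count the indices $j$ with $|\varepsilon_{ij}|\le2^ls$. Then

$$D_i\le4K+2\sum_{l\ge0}\frac{|n_l-En_l|}{2^lms}.$$

The second claim follows because $ms\ge\sqrt m$. $\square$

By (8), (10) and Lemma 1, $\hat b$ and $b^\circ$ are $O_P(s)$, while $b^*$ and $b_\lambda$ are $O(s)$. The next lemma identifies what the quadratic approximation omits.

**Lemma 2.** *For every fixed $L$,*

$$E\sup_{|b|\le Ls}\big|S_i(b)-S_i^\circ(b)+m\Gamma_i(U_i/m)\big|\le C_L\,ms^{1+\nu/2}.$$

*Proof.* Put $\zeta_i=C_L(s+|U_i|/m)$. By (8), (C4) and the bounds on the slopes of $\xi$, we can choose $C_L\ge1$ so that, for all $|b|\le Ls$:

- $|a_i(b)|\le\zeta_i$ and $|x_{ij}^Tb|\le\zeta_i$;
- if $|\alpha_i|>\zeta_i$, then $\operatorname{sgn}(\alpha_i)W_i(b)$ and $\operatorname{sgn}(\alpha_i)W_i^\circ(b)$ both exceed $\lambda/2$.

Let $Z_i(v)=\sum_jz_{ij}\{\psi(\varepsilon_{ij}-v)-E\psi(\varepsilon_{ij}-v)\}$. For every $a$,

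$$\sum_jz_{ij}\xi(\varepsilon_{ij}-a)=\binom{U_i-mg_i(a)}{T_i-mG_i(a)}-\int_0^aZ_i(v)\,dv. \tag{12}$$

If $|a|\le\zeta_i$ and $|b|\le Ls$, the increment $\xi(\varepsilon_{ij}-a-x_{ij}^Tb)-\xi(\varepsilon_{ij}-a)$ is $O(s)$. It equals $-\psi(\varepsilon_{ij})x_{ij}^Tb$ unless $|\varepsilon_{ij}|\le2\zeta_i$. Uniformly over such $(a,b)$, therefore,

$$\sum_jz_{ij}\xi(\varepsilon_{ij}-a-x_{ij}^Tb)=\binom{U_i-mg_i(a)-mw_ic_i^Tb}{T_i-mG_i(a)-mH_ib}+O(R_i), \tag{13}$$

where

$$R_i=\int_{-\zeta_i}^{\zeta_i}|Z_i(v)|\,dv+s\Big|\sum_jz_{ij}x_{ij}^T\{\psi(\varepsilon_{ij})-w_{ij}\}\Big|+msD_i\zeta_i .$$

Choose $1<p<\nu$ and $q\ge2$ with $p(1-1/q)>1$. Since $\|\zeta_i\|_p\le Cs$, Hölder's inequality and Lemma 1 bound the mean of the first term of $R_i$ by

$$C\sqrt m\int\min(1,s/|v|)^{p(1-1/q)}dv\le Cs\sqrt m.$$

The other two terms have means $O(s\sqrt m)$ and $O(ms^2)$. Hence $ER_i\le Cms^2$.

Take $a=a_i(b)$ in (13). The first row and (7) give $g_i(a)=U_i/m+O(s)+O(R_i/m)$. By (5), $mG_i(a)=m\Gamma_i(U_i/m)+O(ms\zeta_i+R_i)$. The second row then yields

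$$S_i(b)=T_i-mH_ib-m\Gamma_i(U_i/m)+c_i\chi(W_i(b))+O(ms\zeta_i+R_i),$$

and the remainder has mean $O(ms^2)$.

It remains to compare $\chi(W_i(b))$ with $\chi(W_i^\circ(b))$. They coincide if $|\alpha_i|>\zeta_i$. Otherwise, (13) with $a=-\alpha_i$ gives

$$W_i(b)=W_i^\circ(b)+O(m\zeta_i^2+R_i). \tag{14}$$

Since $\lambda\le Kms$, the clipped values differ by at most $C\{\min(ms,U_i^2/m)+ms^2+R_i\}$. Lemma 1 with $M=m\sqrt s$ gives

$$E\min(ms,U_i^2/m)\le ms\,E\varphi_1(U_i/M)\le Cms^{1+\nu/2}.$$

Finally, $s^2\le s^{1+\nu/2}$. $\square$

Write $e_i+y1_k$ for the innovation sequence with $y$ added to its $k$th coordinate.

**Lemma 3.** *Let $\nu<2$ and $M/m^{1/\nu}\to\infty$. Let $\Phi_i$ be admissible and centred. Suppose that $|J_{ik}(t)|\le C|t|$ and that, for each fixed $t$,*

$$\Phi_i(e_i+tM1_k)/M=J_{ik}(t)+o_P(1).$$

*If the functions $f_i$ are uniformly Lipschitz and $|f_i|\le C\varphi_1$, then*

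$$Ef_i(\Phi_i/M)=M^{-\nu}\sum_{k=1}^m\int f_i(J_{ik}(t))\,\Lambda_{ik}(dt)+o(mM^{-\nu}).$$

*Proof.* Drop the index $i$, put $\pi=mM^{-\nu}\to0$, and fix $\eta\in(0,1)$. For $1\le k\le m$, let $I_k=\mathbb 1_{|e_k|>\eta M}$. Let $y=\Phi/M$, and let $y'$ be its value after every $e_k$ with $I_k=1$ has been set to zero. Then

$$\Big|Ef(y)-\sum_kEI_kf(y)\Big|\le E|f(y')|+\sum_{k\ne l}EI_kI_l|f(y)|. \tag{15}$$

Decompose $y'-Ey'$ into martingale differences. Those with $1\le k\le m$ have total variance at most $C\eta^{2-\nu}\pi$. The sum of the others has $\varphi_1$-mean $O(M^{-\nu})$, by the proof of Lemma 1, since their constants $\ell_k$ have a bounded sum. Also $|Ey'|\le E|y'-y|\le C_\eta\pi$. Hence

$$E|f(y')|\le C\eta^{2-\nu}\pi+o(\pi).$$

Next, $|f(y)|\le C(|\Phi^{(k,l)}|+|e_k|+|e_l|)/M$, where $\Phi^{(k,l)}$ is $\Phi$ with $e_k=e_l=0$. This variable is independent of $(e_k,e_l)$ and has absolute mean $O(m^{1/\nu})$. The last sum in (15) is therefore at most $C_\eta\pi^2$.

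Let $F_k(t)$ be the mean of $f(y)$ when $e_k$ is set to $tM$. The $F_k$ are uniformly Lipschitz and bounded by $C(1+|t|)$. Uniformly in $t\ge\eta$, we have $M^\nu P(\pm e_k>tM)=(p_k^\pm+o(1))t^{-\nu}$. Integration by parts gives

$$M^\nu EI_kf(y)=M^\nu EI_kF_k(e_k/M)=\int_{|t|>\eta}F_k\,d\Lambda_k+o(1).$$

The convergence assumed in the lemma also holds in $L^1$, because $|\Phi(e+tM1_k)|/M\le|\Phi|/M+C|t|$ and $E|\Phi|/M\to0$. As $E|e_k|/M\to0$, it follows that $F_k(t)-f(J_k(t))\to0$ for each $t$. By dominated convergence we may replace $F_k$ by $f\circ J_k$ in the integral. The omitted integral of $f\circ J_k$ over $|t|\le\eta$ is $O(\eta^{2-\nu})$. Letting $\eta\to0$ completes the proof. $\square$

**Lemma 4.** *Under the inequality in (C5), $\sup_yP(|U_i-y|\le\eta_mm^{1/\nu})\to0$ whenever $\eta_m\to0$.*

*Proof.* Let $\nu<2$ and $M=m^{1/\nu}$. The summands in (C5) are bounded. Hence at least $cm$ indices $k$ have a sign $\sigma_k$ with $p_{ik}^{\sigma_k}\ge c$ and $|u_{ik}(\sigma_k)|\ge c$. Fix $\delta>0$ and, for these $k$, let $E_k=\{\sigma_ke_{ik}>\delta M\}$. For large $m$, the probability that no $E_k$ occurs is at most $\exp(-c\delta^{-\nu})$, and $\sum_kP(E_k)\le C\delta^{-\nu}$.

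On $E_k$, (11) gives

$$U_i=U_i^{(k)}+|e_{ik}|\,u_{ik}(\sigma_k)+O(|e_{ik}|^{1/2}V_k),$$

where $(U_i^{(k)},V_k)$ is independent of $e_{ik}$ and $EV_k\le C$. Conditionally on $E_k$, the variable $|e_{ik}|/M$ converges uniformly to a Pareto law, which is continuous, and the last term is $o_P(M)$. Thus $\sup_yP(|U_i-y|\le\eta_mM\mid E_k)\to0$. By the union bound, the upper limit of the probability in the lemma is at most $\exp(-c\delta^{-\nu})$. Let $\delta\to0$.

For $\nu=2$, it suffices to show that the standardized $U_i$ is asymptotically normal along any sequence of indices $i$. Let $\varepsilon_{ij}^{[q]}$ be the error obtained by retaining only $|k-j|\le q$ in (C2), and let $U_i^{[q]}=\sum_j\xi(\varepsilon_{ij}^{[q]})$. The $k$th martingale difference of $\xi(\varepsilon_{ij})-\xi(\varepsilon_{ij}^{[q]})$ has $L^2$ norm at most $C\min(\vartheta^q,\vartheta^{|j-k|})$. Hence $\operatorname{Var}(U_i-U_i^{[q]})\le Cm\vartheta^q$.

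For large fixed $q$, $U_i^{[q]}$ is a sum of $m$ variables that are $2q$-dependent and have uniformly integrable squares, and its variance is at least $cm$. Such sums are asymptotically normal after standardization (Orey, 1958). Let $q\to\infty$. $\square$

### 3.3 Proof of the main theorem and the three regimes

*Proof of Theorem 1.* **Step 1: the centre.** By (5) and Lemma 1, $E|\Gamma_i(U_i/m)|\le Cr$. Since $s^{1+\nu/2}\le r$, Lemma 2 gives $|E\bar S(b_\lambda)|\le Cr$. By (10),

$$|b^*-b_\lambda|\le Cr=o(s). \tag{16}$$

This is the assertion about $b^*$ for $\nu=2$.

Let $\nu<2$, so that $s^{1+\nu/2}=o(r)$. By (11), Lemma 3 applies with $\Phi_i=U_i$, $M=m$, $J_{ik}=u_{ik}$ and $f_i=\Gamma_i$. It gives

$$\frac1n\sum_iE\Gamma_i(U_i/m)=-r\{B+o(1)\}.$$

The difference $W_i^\circ(b^*)-W_i^\circ(b_\lambda)$ is nonrandom and $o(m^{1/\nu})$. If $\lambda>0$, Lemma 4 shows that, with probability tending to one, neither of the points $\pm\lambda/2$ lies between these two values. If $\lambda=0$, then $\chi\equiv0$. In both cases, $E\bar S^\circ(b^*)=-H_\lambda(b^*-b_\lambda)+o(r)$. Lemma 2 now gives

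$$0=E\bar S(b^*)=-H_\lambda(b^*-b_\lambda)+rB+o(r),$$

which is the required expansion.

**Step 2: the law of the score when $\nu<2$.** Put $\Phi_i=S_i(b^*)-ES_i(b^*)$, so that $\sum_i\Phi_i=N\bar S(b^*)$. We check the hypothesis of Lemma 3 with $M=A$ and $J_{ik}=J^\kappa_{ik}$.

Fix $t$ and add $tA$ to $e_{ik}$. Let $a'$ and $S'$ be the resulting values of $a_i(b^*)$ and $S_i(b^*)$, while $\varepsilon_{ij}$, $U_i$, $T_i$ and $Z_i$ keep their original values. By (8), $E|a'|\le C_tA/m$.

Apply (11) with $y_j=\varepsilon_{ij}-a'$ and with $tA$ in place of $t$, and then apply (12). The remainder in (11) has absolute mean $O\{\sqrt A(1+\sqrt{A/m})\}=o(A)$. On the event $|a'|\le LA/m$, the integral in (12) is bounded by a variable of mean $O(LA/\sqrt m)$, so it is $o_P(A)$. The quantities $U_i$, $T_i$ and $mb^*$ are $O_P(m^{1/\nu})=o_P(A)$. Therefore

$$\sum_jz_{ij}\xi(\varepsilon_{ij}+\theta_{ijk}tA-x_{ij}^Tb^*-a')=\binom{Au_{ik}(t)-mg_i(a')}{Av_{ik}(t)-mG_i(a')}+o_P(A).$$

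By (7), the first row of the left side is at most $\lambda/2=o(A)$ in absolute value. Hence $g_i(a')=\kappa\{u_{ik}(t)+o_P(1)\}$. As $\Gamma_i$ is Lipschitz, the second row gives $S'/A=J^\kappa_{ik}(t)+o_P(1)$, whatever the size of $\kappa$. Since $ES_i(b^*)=o(A)$ by (8), the hypothesis holds.

Take $f(y)=e^{\mathrm ih^Ty}-1-\mathrm ih^Ty$. Because $mA^{-\nu}=1/n$, Lemma 3 gives $Ef(\Phi_i/A)=O(1/n)$ and $\sum_iEf(\Phi_i/A)=\Psi_\kappa(h)+o(1)$. By independence,

$$E\exp\Big(\mathrm ih^T\sum_i\Phi_i/A\Big)=\prod_i\{1+Ef(\Phi_i/A)\}=e^{\Psi_\kappa(h)}+o(1).$$

Thus $(N/A)\bar S(b^*)\approx\mathcal L_\kappa$.

**Step 3: the law of the score when $\nu=2$.** Define $\Phi_i$ as before and put $\Phi_i^\circ=S_i^\circ(b_\lambda)-ES_i^\circ(b_\lambda)$. Lemma 2 and Step 1 give $E|\Phi_i-\Phi_i^\circ|\le C$. By Lemma 1, $|\Phi_i-\Phi_i^\circ|^2/m$ is uniformly integrable, so its mean tends to zero. Independence then gives $\sum_i(\Phi_i-\Phi_i^\circ)=o_P(\sqrt N)$. Uniform integrability of $|\Phi_i^\circ|^2/m$ implies Lindeberg's condition, so $\sqrt N\bar S(b^*)\approx\mathcal N(0,\Omega_\lambda)$.

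**Step 4: local linearity.** We show that, for nonrandom $\Delta$ with $|\Delta|=o(s)$,

$$\bar S(b^*+\Delta)-\bar S(b^*)=-H_\lambda\Delta+o_P(|\Delta|). \tag{17}$$

Choose $L$ so that $b_\lambda$, $b^*$ and $b^*+\Delta$ have norm at most $Ls$, and use the notation of Lemma 2. In (9), $\omega_j=\psi(\varepsilon_{ij})$ unless $|\varepsilon_{ij}|\le2\zeta_i$. The proportion of exceptions is at most $2D_i\zeta_i=o_P(1)$. By Lemma 1(ii), $c^\omega=c_i+o_P(1)$, and the first term of (9) is $-m\{H_i+o_P(1)\}\Delta$.

Let $\iota_i$ be the indicator of $|W_i^\circ(b_\lambda)|<\lambda/2$. We claim that

$$\delta\chi=-\iota_i\,mw_ic_i^T\Delta+o_P(m|\Delta|).$$

If $\lambda=0$ or $|\alpha_i|>\zeta_i$, then $\delta\chi=\iota_i=0$. Otherwise, (14) and (16) show that $W_i(b^*)$ and $W_i(b^*+\Delta)$ are both within $o_P(m^{1/\nu})$ of $W_i^\circ(b_\lambda)$. By Lemma 4, outside an event of vanishing probability, the three numbers lie in the same component of $\mathbb R\setminus\{\pm\lambda/2\}$. Then

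$$\delta\chi=\iota_i\{W_i(b^*+\Delta)-W_i(b^*)\}.$$

The difference quotients in this increment again equal $\psi(\varepsilon_{ij})$ unless $|\varepsilon_{ij}|\le2\zeta_i$, which proves the claim.

We have shown that

$$S_i(b^*+\Delta)-S_i(b^*)=-m(H_i+\iota_iw_ic_ic_i^T)\Delta+o_P(m|\Delta|).$$

The remainder is bounded by $Cm|\Delta|$, so it is $o(m|\Delta|)$ in $L^1$ and can be averaged over $i$. The $\iota_i$ are independent, and the law of large numbers gives (17).

**Step 5: conclusion.** By (10) and Steps 2–3, $\hat b-b^*=O_P(A/N)$, and $A/N=sn^{1/\nu-1}=o(s)$. Since $\bar S$ has a nonrandom Lipschitz constant, a finite net extends (17) to

$$\sup_{|\Delta|\le L'A/N}\big|\bar S(b^*+\Delta)-\bar S(b^*)+H_\lambda\Delta\big|=o_P(A/N)$$

for each fixed $L'$. Taking $\Delta=\hat b-b^*$ gives $H_\lambda(\hat b-b^*)=\bar S(b^*)+o_P(A/N)$. Steps 2–3 complete the proof. $\square$

**Corollary 1.** *Assume (C1)–(C5) with $1<\nu<2$.*

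*(a) If $n/m^{\nu-1}\to0$, then $N^{1-1/\nu}H_\lambda(\hat\beta-\beta-b_\lambda)\approx\mathcal L_0$.*

*(b) If $n\asymp m^{\nu-1}$, then $N^{1-1/\nu}H_\lambda(\hat\beta-\beta-b_\lambda)-\kappa^{\nu-1}B\approx\mathcal L_\kappa$.*

*(c) If $n/m^{\nu-1}\to\infty$, then $N^{1-1/\nu}H_\lambda(\hat\beta-\beta-b^*)\approx\mathcal L_\infty$ and $m^{\nu-1}H_\lambda(\hat\beta-\beta-b_\lambda)=B+o_P(1)$.*

*Proof.* By (5), $|J^\kappa_{ik}(t)-J^0_{ik}(t)|\le C\min(|t|,\kappa t^2)$ and $|J^\kappa_{ik}(t)-J^\infty_{ik}(t)|\le C\min(|t|,1/\kappa)$. On the ball of radius $C|t|$, the function $f$ of Step 2 has Lipschitz constant $C_h\min(1,|t|)$. Dominated convergence in (6) gives $\Psi_\kappa-\Psi_0\to0$ if $\kappa\to0$, and $\Psi_\kappa-\Psi_\infty\to0$ if $\kappa\to\infty$. All three statements now follow from Theorem 1 and the identity $N^{1-1/\nu}m^{1-\nu}=\kappa^{\nu-1}$. $\square$

**Remark 1.** If $\lambda=o(m^{1/\nu})$, Lemma 4 gives $H_\lambda=H+o(1)$. With infinite variance, a penalty level of order $\sqrt m$ therefore has no first-order effect on the dispersion of $\hat\beta$. It can still move the centre. If $\min_i|\alpha_i|\ge c$, the bound $P(|U_i|>cm)\le Cr$ gives

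$$b_\lambda=\frac{\lambda}{2m}\Big\{H^{-1}\frac1n\sum_i\operatorname{sgn}(\alpha_i)c_i+O(m^{1-\nu})\Big\}.$$

In particular, suppose that $\nu=2$, $\lambda\asymp\sqrt m$, and the displayed average stays away from zero. Then $\sqrt N(\hat\beta-\beta)$ diverges at rate $\sqrt n$, so the centring in Theorem 1 cannot be omitted.

### 3.4 Range of validity of the quadratic approximation

**Theorem 2.** *Under (C1)–(C4), $\hat b-b^\circ=O_P(m^{1-\nu})$. Consequently,*

$$N^{1-1/\nu}(\hat b-b^\circ)\to0\quad\text{in probability} \tag{18}$$

*if $n=o(m^{\nu-1})$. If $\nu<2$ and $\liminf|B|>0$, then (18) holds only if $n=o(m^{\nu-1})$.*

*Proof.* Let $Q=(nr)^{-1}\sum_i\Gamma_i(U_i/m)$, so that $E|Q|\le C$. Since $b^\circ=O_P(s)$, Lemma 2 gives $\bar S(b^\circ)=-rQ+O_P(s^{1+\nu/2})$. By (10), $|\hat b-b^\circ|$ lies between two constant multiples of $|\bar S(b^\circ)|$. This proves the rate. Sufficiency follows from $N^{1-1/\nu}r=(nr)^{1-1/\nu}$.

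For necessity, suppose that $nr\ge c$ along a subsequence, and take $1<p<\nu$. We have $|\Gamma_i|^p\le C\varphi_p$. Lemma 1 and the von Bahr–Esseen inequality give $E|Q-EQ|^p\le C(nr)^{1-p}\le C$, so $Q$ is uniformly integrable. As in Step 1, Lemma 3 gives $EQ=-B+o(1)$. Hence $Q$ does not tend to zero in probability. Since $s^{1+\nu/2}=o(r)$, (18) fails. $\square$

### 3.5 The reweighted estimator

For $\nu<2$, the bias $m^{1-\nu}B$ comes from subjects that contain one error of size $m$. Such an error can spoil at most one of the three blocks used for $\check\alpha_i$, which explains the following result.

**Theorem 3.** *Assume (C1)–(C4) and $n=o(m)$. Then*

$$\check H(\check\beta-\beta)=\frac1N\sum_iT_i+O_P(m^{2/\nu-2}),\qquad\check H=H+o_P(1).$$

*Consequently, $N^{1-1/\nu}H(\check\beta-\beta)\approx\mathcal L_0$ if $\nu<2$, and $\sqrt NH(\check\beta-\beta)\approx\mathcal N(0,\Omega_0)$ if $\nu=2$.*

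*Proof.* It suffices to work on the event $|\hat b|\le Ls$ for each fixed $L$. Partition the time indices into

$$\mathcal P_1=(0,3m/10],\qquad\mathcal P_2=(3m/10,7m/10],\qquad\mathcal P_3=(7m/10,m].$$

Then $\mathcal I_l\subset\mathcal P_l$, and $\mathcal P_l$ is at distance more than $m/10$ from $\mathcal I_{l'}$ when $l'\ne l$.

Let $\varepsilon_{ij}^\flat$ be the error obtained by retaining only $|k-j|\le m/20$ in (C2). Since $E\sum_{i,j}|\varepsilon_{ij}-\varepsilon_{ij}^\flat|\le CN\vartheta^{m/20}\to0$, we may also assume that this sum is at most one. Put

$$V_{il}=m^{-1/\nu}\Big|\sum_{j\in\mathcal I_l}\xi(\varepsilon^\flat_{ij})\Big|,\qquad V'_{il}=m^{-1/\nu}\Big|\sum_{j\in\mathcal P_l}\xi(\varepsilon^\flat_{ij})\Big|,\qquad V_i=\operatorname*{median}_lV_{il}.$$

Fix $1<p<\nu$. By Lemma 1 these variables are bounded in $L^p$. For $l\ne l'$, the variable $V_{il'}$ is independent of $(V_{il},V'_{il})$. Moreover,

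$$V_i^2\le\sum_{l<l'}V_{il}V_{il'},\qquad V_i\sum_lV'_{il}\le\sum_{l\ne l'}V'_{il}V_{il'}.$$

Only products of independent factors appear on the right. Hence

$$Q_i=(1+V_i)\Big(1+V_i+\sum_lV'_{il}\Big)$$

is bounded in $L^p$.

The expectile of block $l$ is within $C_Ls(1+V_{il})$ of $\alpha_i$. It follows that

$$|\check\alpha_i-\alpha_i|+|x_{ij}^T\hat b|\le\check\zeta_i:=C_Ls(1+V_i).$$

Thus $\check\psi_{ij}=\psi(\varepsilon_{ij})$ unless $|\varepsilon_{ij}|\le\check\zeta_i$, and there are at most $mD_i\check\zeta_i$ exceptions. Because $\sum_jw_{ij}\tilde x_{ij}=0$, we obtain $|\check c_i-c_i|\le C\{D_i\check\zeta_i+|Z_i(0)|/m\}$ and

$$\sum_j\check\psi_{ij}(x_{ij}-\check c_i)\varepsilon_{ij}=T_i-(\check c_i-c_i)U_i+O(mD_i\check\zeta_i^2).$$

The last two terms are together bounded by $C_Lms^2\{D_i+|Z_i(0)|/\sqrt m\}Q_i$. By Hölder's inequality and Lemma 1(ii), this bound has mean $O(ms^2)$. Summing over $i$ and using (4) gives the first assertion. The same count of exceptions and Lemma 1(ii) give $\check H=H+o_P(1)$.

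Finally, $N^{1-1/\nu}s^2=(n/m)^{1-1/\nu}\to0$. If $\nu<2$, (11) shows that Lemma 3 applies with $\Phi_i=T_i$, $M=A$ and $J_{ik}=J^0_{ik}$. The characteristic function computation of Step 2 then gives $\sum_iT_i/A\approx\mathcal L_0$. If $\nu=2$, Lindeberg's theorem applies as in Step 3. $\square$

**Remark 2.** The proof uses only that $\hat b=O_P(s)$. Since (8) and (10) hold pathwise, Theorem 3 remains true for any data-driven penalty level $\lambda=O_P(m^{1/\nu})$. At $\nu=3/2$, for example, it enlarges the range of correct centring from $n=o(\sqrt m)$, which is that of the unpenalized estimator, to $n=o(m)$.

## 4 Two examples

At $\tau=1/2$ we have $\Gamma_i\equiv0$ and $c_i=\bar x_i$, so $B=0$ and the three regimes coincide. The following examples show that they are distinct at other levels. In both, $\tau>1/2$, $d=1$, $x_{ij}=(-1)^j$, $m$ is a multiple of four, and the errors are independent.

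### 4.1 The location-scale model

We use the location-scale specification from the simulations of Koenker (2004) and Danilevicz et al. (2024), with the above design and infinite-variance innovations:

$$\varepsilon_{ij}=(1+\gamma x_{ij})(e_{ij}-e_\tau),\qquad0<\gamma<1.$$

Here the $e_{ij}$ are Student variables with $\nu\in(1,2)$ degrees of freedom, and $e_\tau$ is their $\tau$-expectile. Assumptions (C1)–(C3) and (C5) hold, and $c_i=\bar x_i=0$. If $F$ is the distribution function of $e_{ij}-e_\tau$, then

$$G_i'(a)=\frac{2\tau-1}{2}\Big\{F\Big(\frac a{1-\gamma}\Big)-F\Big(\frac a{1+\gamma}\Big)\Big\},$$

which has the sign of $a$. So $\Gamma_i$ does not depend on $(i,n,m)$ and is strictly positive away from zero.

It follows that $B$ is a strictly negative constant, and the condition $n=o(m^{\nu-1})$ in Theorem 2 is necessary. For $\lambda=0$, Theorem 1 applied to each half of the panel shows that the half-panel jackknife retains the fraction $2-2^{\nu-1}$ of the leading bias.

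The law $\mathcal L_\kappa$ is not stable for any $0<\kappa<\infty$. Let $\Pi_\kappa$ be its Lévy measure. Since $J^\kappa_{ik}(t)<J^0_{ik}(t)$ for all $t\ne0$, continuity gives

$$\Pi_\kappa(y,\infty)<\Pi_0(y,\infty)=c_0y^{-\nu}\qquad\text{for every }y>0,$$

with $c_0>0$. By (5), $|J^\kappa_{ik}-J^0_{ik}|\le C/\kappa$, so the ratio of the two sides tends to one as $y\to\infty$. Hence $\Pi_\kappa(y,\infty)$ is not a multiple of a power of $y$, as it would be for a stable law.

### 4.2 Two different stable laws

Suppose that the errors have one law when $x_{ij}=1$ and another when $x_{ij}=-1$. Both have bounded densities and $\tau$-expectile zero. The first has power tails of index $\nu<2$, the second has finite variance, and they give different probabilities to $(-\infty,0]$.

The corresponding weights $w_+$ and $w_-$ then differ, so

$$c_i=\frac{w_+-w_-}{w_++w_-}\ne0=\bar x_i.$$

Only the observations with $x_{ij}=1$ contribute to (6). Therefore $\mathcal L_0$ is the nondegenerate law $\mathcal L_\infty$ rescaled by $1-c_i\ne1$. With the same model and the same normalization, the scale of the limit depends on whether $n$ is small or large relative to $m^{\nu-1}$.

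## 5 Conclusion

For short-memory linear errors with bounded densities, we have obtained the asymptotic law of PERFE for every tail index in $(1,2]$ and every relative growth of $n$ and $m$, under the rank and penalty conditions of Section 3.1. With infinite variance, the critical panel shape is $n\asymp m^{\nu-1}$. At that shape, estimating the intercepts can change both the centre of the limit and its form. Reweighting at a median of three block expectiles gives correct centring whenever $n=o(m)$.

Some questions remain. When $n\gg m^{\nu-1}$, our expansion of $b^*$ gives only its leading terms and is not accurate enough to replace $b^*$ in the limit theorem. We have also not treated long memory, slowly varying factors in the tails, the M-quantile loss, or the estimation of $\mathcal L_0$ for confidence intervals.
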